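# A SHORT PROOF OF UNIVERSAL CONSISTENCY FOR CONDITIONAL $U$-STATISTICS

Claude

*Autonomous unpublished manuscript*

We give a short proof of Stute's theorem on the consistency in $r$th mean of conditional $U$-statistics. The kernel is allowed to depend on the inputs, and is perturbed into a bounded kernel with a uniformly continuous regression function. A single inequality controls the effect on the estimator, for all $r\ge1$ at once. Window and nearest neighbor weights are then handled by elementary counting, and an application to discrimination is indicated.

*AMS subject classifications.* Primary 62G05; secondary 62G08, 62G20.

*Key words and phrases.* Conditional $U$-statistics, Stone's theorem, universal consistency, local averaging.

**1. Introduction and main results.** This paper is concerned with the main theorem of Stute (1994) on conditional $U$-statistics. These estimators, due to Stute (1991), combine local averaging with the $U$-statistics of Hoeffding (1948).

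Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. in $\mathbb R^d\times\mathbb R^s$, and let $\mu$ be the law of $X_1$. Fix $k\ge1$ and $1\le r<\infty$. For $n\ge k$, a *permutation* is a $k$-tuple $\pi$ of distinct elements of $\{1,\dots,n\}$. Put $X_\pi=(X_{\pi_1},\dots,X_{\pi_k})$, and define $Y_\pi$ likewise. A *kernel* is a real Borel function $h(\mathbf x,\mathbf y)$ on $\mathbb R^{dk}\times\mathbb R^{sk}$. Its regression function and its conditional $U$-statistic are

$$
m(\mathbf x)=\mathbb E[h(X_\pi,Y_\pi)\mid X_\pi=\mathbf x],\qquad
m_n(\mathbf x)=\sum_\pi W_{\pi n}(\mathbf x)\,h(X_\pi,Y_\pi).
$$

Stute's kernels are those which depend on $\mathbf y$ only.

The weights may have either sign. They are measurable functions of $\mathbf x$, of $X_1,\dots,X_n$ and possibly of a randomizing variable $\xi$ independent of the data. That they do not involve the $Y_i$ is the usual convention, on which Stute's treatment of his (2.4) also rests.

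Let $\mathbf X=(X_1^0,\dots,X_k^0)$ have law $\mu^k$ and be independent of the data and $\xi$. Write $W_\pi=W_{\pi n}(\mathbf X)$, and let $\|\cdot\|$ be the maximum norm in any dimension. Stute's conditions are as follows, with finite constants $C,D\ge1$ and with limits in probability as $n\to\infty$:

(i) $\mathbb E\sum_\pi|W_\pi|f(X_\pi)\le C\,\mathbb Ef(\mathbf X)$ for all Borel $f\ge0$ and all $n\ge n_0$;

(ii) $\sum_\pi|W_\pi|\le D$ almost surely;

(iii) $\sum_\pi|W_\pi|1_{\{\|X_\pi-\mathbf X\|>\delta\}}\to0$ for every $\delta>0$;

(iv) $\sum_\pi W_\pi\to1$;

(v) $\sum_{\pi\sim\sigma}|W_\pi W_\sigma|\to0$, where $\pi\sim\sigma$ means that $\pi$ and $\sigma$ share an index.

Stute states (v) separately for each number $q=1,\dots,k$ of shared indices, which is equivalent. The result to be proved is his Theorem 1.1, whose case $k=1$ goes back to Stone (1977).

THEOREM 1.1. *If* $\mathbb E|h(X_\pi,Y_\pi)|^r<\infty$ *and* (i)–(v) *hold, then*

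$$
\mathbb E|m_n(\mathbf X)-m(\mathbf X)|^r=\mathbb E\int|m_n-m|^r\,d\mu^k\to0.
$$

Stute, following Stone, first splits the error into bias and noise and then runs three approximation arguments. For the bias, $m$ is approximated by a continuous function (his Lemmas 2.1 and 2.2). For the noise with $r=2$, the conditional standard deviation is truncated, which produces four groups of terms. For general $r$, the kernel is truncated. Each argument needs its own appeal to (i) and its own passage to the limit.

Separate approximations of bias and noise are also customary when $k=1$ and $r=2$. See Györfi, Kohler, Krzyżak and Walk [(2002), Theorem 4.1] and, for nearest neighbors in metric spaces, Györfi, Pestov, Walk and Weiss (2026). Harel and Puri (2004) extended Stute's results to dependent data.

We modify the kernel before the weights enter. Let $B$ be a truncation of $h$, let $\bar B$ be its regression function and let $g$ be a continuous, compactly supported approximation of $\bar B$. Then

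$$
G(\mathbf x,\mathbf y)=B(\mathbf x,\mathbf y)-\bar B(\mathbf x)+g(\mathbf x)\tag{1.1}
$$

is bounded, is close to $h$ and has regression function exactly $g$. For such a kernel, consistency can be read off from (ii)–(v), and one application of (i) returns us to $h$. There is no bias lemma for merely integrable functions, no truncation of conditional variances and no separate case $r=2$.

This is the reason for letting kernels depend on $\mathbf x$. As a statement the extension is only formal, since $(X_i,Y_i)$ may be regarded as the output, but the proof needs it. For example, if $k=1$, $X_1$ is uniform on $[0,1]$ and $Y_1=1_{\{X_1\le1/2\}}$, then $h(Y_1)$ has a continuous regression function only if it is almost surely constant.

Combining a uniform bound with convergence on a dense class is the familiar Banach–Steinhaus argument. The individual estimates below are standard ones, found in Stone (1977), in Stute (1994) and, for bounded outputs, in Devroye, Györfi and Lugosi [(1996), Theorem 6.3]. Our contribution is the reduction by means of (1.1), which we have not seen in earlier proofs.

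For completeness we also treat Stute's two examples. Each attaches to $X_j^0$ a set $N_j\subset\{1,\dots,n\}$. Let $N=N_1\times\dots\times N_k$, and let $S$ be the number of permutations in $N$. *Window weights* are given by

$$
N_j=\{i:\|X_i-X_j^0\|\le h_n\},\qquad W_\pi=1_{\{\pi\in N\}}/S\quad(0/0=0).
$$

THEOREM 1.2. *If* $h_n\to0$ *and* $nh_n^d\to\infty$, *then window weights satisfy* (i)–(v) *for every* $\mu$, *with* $C=2^{dk}k!$. *Hence the conclusion of Theorem* 1.1 *holds for them.*

For *nearest neighbor* (NN) *weights*, $N_j$ consists of the indices of the $k_n\le n$ sample points closest to $X_j^0$, and $W_\pi=k_n^{-k}1_{\{\pi\in N\}}$. [The factor is misprinted as $k_n^{-d}$ in Stute (1994).] Any measurable rule based on the inputs and $\xi$ may be used to resolve ties.

THEOREM 1.3. *If* $k_n\to\infty$ *and* $k_n/n\to0$, *then NN weights satisfy* (i)–(v) *for every* $\mu$, *with* $C$ *depending only on* $d$ *and* $k$. *Hence the conclusion of Theorem* 1.1 *holds for them.*

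**2. Proofs.** Beyond basic facts on integration and conditioning, we use one result, which the original proof also uses: for any Borel probability measure $\nu$ on a Euclidean space, the continuous functions with compact support are dense in $\mathcal L_r(\nu)$ [Györfi, Kohler, Krzyżak and Walk (2002), Theorem A.1].

Let $Q(x,\cdot)$ be the conditional law of $Y_1$ given $X_1=x$. For a kernel $F$, let $\|F\|_r$ be the $\mathcal L_r$-norm of $F(X_\pi,Y_\pi)$, and put

$$
T_nF=\sum_\pi W_\pi F(X_\pi,Y_\pi),\qquad
\bar F(\mathbf x)=\int F(\mathbf x,\mathbf y)\,Q(x_1,dy_1)\cdots Q(x_k,dy_k).
$$

Thus $T_nh=m_n(\mathbf X)$ and $\bar h=m$. The weights are measurable with respect to $\mathcal F=\sigma(\mathbf X,\xi,X_1,X_2,\dots)$. Given $\mathcal F$, the $Y_i$ are independent with laws $Q(X_i,\cdot)$. In particular, $F(X_\pi,Y_\pi)$ has conditional mean $\bar F(X_\pi)$.

LEMMA 2.1. *Let* $G$ *be a bounded kernel for which* $g=\bar G$ *is uniformly continuous. Under* (ii)–(v), $T_nG\to g(\mathbf X)$ *in* $\mathcal L_r$.

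PROOF. Let $|G|\le M$. By (ii), $|T_nG|\le DM$, so convergence in probability suffices. Terms of $T_nG$ with no index in common are independent given $\mathcal F$. Hence

$$
\operatorname{Var}(T_nG\mid\mathcal F)\le M^2\sum_{\pi\sim\sigma}|W_\pi W_\sigma|.
$$

By (v) and the conditional Chebyshev inequality, $T_nG-\sum_\pi W_\pi g(X_\pi)\to0$ in probability.

Given $\eta>0$, choose $\delta>0$ such that $|g(\mathbf x)-g(\mathbf x')|\le\eta$ whenever $\|\mathbf x-\mathbf x'\|\le\delta$. Then

$$
\Big|\sum_\pi W_\pi g(X_\pi)-g(\mathbf X)\Big|
\le D\eta+2M\sum_\pi|W_\pi|1_{\{\|X_\pi-\mathbf X\|>\delta\}}+M\Big|\sum_\pi W_\pi-1\Big|.
$$

The last two terms tend to zero in probability by (iii) and (iv), and $\eta$ is arbitrary. □

PROOF OF THEOREM 1.1. Fix $\varepsilon>0$. Choose a truncation $B=h1_{\{|h|\le t\}}$ with $\|h-B\|_r\le\varepsilon$, and a continuous $g(\mathbf x)$ of compact support with $\|\bar B-g\|_r\le\varepsilon$. The kernel $G=B-\bar B+g$ is bounded and $\bar G=g$, so Lemma 2.1 applies to it. The remainder $R=h-G$ satisfies $\|R\|_r\le2\varepsilon$.

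Put $f=\overline{|R|^r}$. Using Hölder's inequality with (ii), then conditioning on $\mathcal F$ and finally applying (i), we obtain for $n\ge n_0$

$$
\begin{aligned}
\mathbb E|T_nR|^r&\le D^{r-1}\,\mathbb E\sum_\pi|W_\pi|\,|R(X_\pi,Y_\pi)|^r\\
&=D^{r-1}\,\mathbb E\sum_\pi|W_\pi|f(X_\pi)\le CD^{r-1}\|R\|_r^r.
\end{aligned}
$$

Also $\|\bar R\|_r\le\|R\|_r$, by Jensen's inequality. Since

$$
m_n(\mathbf X)-m(\mathbf X)=[T_nG-g(\mathbf X)]+T_nR-\bar R(\mathbf X),
$$

it follows that

$$
\limsup_{n\to\infty}\|m_n(\mathbf X)-m(\mathbf X)\|_r\le2\varepsilon\big[(CD^{r-1})^{1/r}+1\big].
$$

Let $\varepsilon\downarrow0$. □

The main theorem is now proved, and the rest of this section concerns only the two examples. To check (i) we exchange test points with sample points, a device of Stone (1977) which Stute also uses for NN weights. The covering of a window by smaller sets follows Devroye and Wagner (1980) and Spiegelman and Sacks (1980). The cone argument is Stone's; for general norms, see Collins, Kumari and Pestov (2020).

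LEMMA 2.2. *Window and NN weights satisfy* (ii) *with* $D=1$. *They satisfy* (iv) *and* (v) *if* $\ell=\min_j|N_j|\to\infty$ *in probability.*

PROOF. There are $S$ nonzero weights, each between $1/|N|$ and $1/S$. This gives (ii). On $\{\ell\ge2k^2\}$, draw two tuples independently and uniformly from $N$. Any two of their $2k$ entries agree with probability at most $1/\ell$. Therefore $S/|N|\ge1-k^2/\ell\ge1/2$, and at most $k^2|N|^2/\ell$ pairs of tuples share an index. Consequently

$$
1-k^2/\ell\le\sum_\pi W_\pi\le1,\qquad\sum_{\pi\sim\sigma}W_\pi W_\sigma\le4k^2/\ell.\qquad\square
$$

PROOF OF THEOREM 1.2. The sum in (iii) vanishes once $h_n\le\delta$.

To apply Lemma 2.2, fix $a>0$ and an integer $t\ge1$. Cover $[-a,a]^d$ by at most $(2a/h_n+1)^d$ disjoint half-open cubes of side $h_n$. Call a cube sparse if it contains at most $t$ of the points $X_j^0,X_1,\dots,X_n$. If $\|X_j^0\|\le a$ and $|N_j|<t$, then $X_j^0$ lies in a sparse cube. The $n+1$ points are exchangeable, so

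$$
\mathbb P(|N_j|<t)\le\mathbb P(\|X_j^0\|>a)+\frac{t(2a/h_n+1)^d}{n+1}.
$$

Letting $n\to\infty$ and then $a\to\infty$ shows that $\ell\to\infty$ in probability.

For (i), let $S_\pi^*$ be the value of $S$ after $X_j^0$ and $X_{\pi_j}$ have been exchanged for every $j$. The exchange preserves the joint law of the inputs and the event $\{\pi\in N\}$. Hence

$$
\mathbb E\sum_\pi W_\pi f(X_\pi)=\mathbb E\Big[f(\mathbf X)\sum_{\pi\in N}1/S_\pi^*\Big],\tag{2.1}
$$

both sums being over permutations. The window about $X_j^0$ is the union of $2^d$ closed cubes of side $h_n$ with vertex $X_j^0$. Select one such cube $K_j$ for each $j$, and let $A$ be the set of permutations $\sigma$ with $X_{\sigma_j}\in K_j$ for all $j$.

Fix $\pi\in A$. For $\sigma\in A$, put $\sigma_j'=\pi_j$ if $\sigma_j$ occurs in $\pi$, and $\sigma_j'=\sigma_j$ otherwise. Then $\sigma'$ is a permutation. The map $\sigma\mapsto\sigma'$ is at most $k!$-to-one, because $\sigma$ is recovered by filling the positions where $\sigma'_j=\pi_j$ with distinct entries of $\pi$.

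After the exchange, both the $j$th test point and the sample point with index $\sigma_j'$ lie in $K_j$, which has diameter $h_n$. So every $\sigma'$ is counted by $S_\pi^*$, and $S_\pi^*\ge|A|/k!$. Each of the $2^{dk}$ sets $A$ thus contributes at most $k!$ to the last sum in (2.1), and together they contain all permutations in $N$. □

LEMMA 2.3. *There is a constant* $c_d$ *with the following property. For* $x,x_1,\dots,x_n\in\mathbb R^d$ *and* $t\ge1$, *at most* $c_dt$ *indices* $i$ *satisfy*

$$
x_i\ne x\quad\text{and}\quad\#\{l:\|x_l-x_i\|<\|x-x_i\|\}<t.\tag{2.2}
$$

PROOF. We may take $x=0$. Cover the unit sphere by $c_d$ sets of diameter less than 1, and consider the cones they generate. If $u,v$ lie in one cone and $0<\|u\|\le\|v\|$, then

$$
\|v-u\|\le\|v\|-\|u\|+\|u\|\,\Big\|\frac v{\|v\|}-\frac u{\|u\|}\Big\|<\|v\|.
$$

Among the points $x_i$ of a given cone which satisfy (2.2), let $v$ have the largest norm. All of these points are strictly closer to $v$ than $0$ is, so there are fewer than $t$ such indices. □

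PROOF OF THEOREM 1.3. Lemma 2.2 applies with $\ell=k_n$. Almost surely, the ball of radius $\delta$ about $X_j^0$ has positive $\mu$-measure. By the law of large numbers and $k_n/n\to0$, it eventually contains at least $k_n$ sample points. This gives (iii).

For (i), sort the permutations $\pi\in N$ according to $J=\{j:X_{\pi_j}\ne X_j^0\}$, and fix $J$. At most $k_n^{k-|J|}$ of these permutations have a given restriction $\tau=(\pi_j)_{j\in J}$. For all of them $X_\pi$ equals $\mathbf X^\tau$, the vector obtained from $\mathbf X$ by substituting $X_{\tau_j}$ for $X_j^0$, $j\in J$. However ties are resolved, such a $\pi$ can exist only on the event

$$
E_\tau=\bigcap_{j\in J}\Big\{X_{\tau_j}\ne X_j^0,\ \ \#\{l:\|X_l-X_j^0\|<\|X_{\tau_j}-X_j^0\|\}<k_n\Big\}.
$$

Let $I_j$ be the set of indices satisfying (2.2) for $x=X_j^0$, $x_i=X_i$ and $t=k_n+k$. Exchange $X_j^0$ with $X_{\tau_j}$ for $j\in J$. This turns $\mathbf X^\tau$ into $\mathbf X$. Since at most $k$ sample points are altered, it turns $E_\tau$ into an event on which $\tau_j\in I_j$ for all $j\in J$. By Lemma 2.3, the contribution of $J$ to the left side of (i) is therefore at most

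$$
k_n^{-|J|}\sum_\tau\mathbb E\big[f(\mathbf X^\tau)1_{E_\tau}\big]
\le k_n^{-|J|}\,\mathbb E\Big[f(\mathbf X)\prod_{j\in J}|I_j|\Big]
\le[c_d(k+1)]^{|J|}\,\mathbb Ef(\mathbf X).
$$

Summation over $J$ gives (i) with $C=[1+c_d(k+1)]^k$. □

**3. Nonparametric discrimination.** Kernels depending on the inputs arise naturally as costs. Let $\mathbf Y$ be the unobserved outputs belonging to $\mathbf X$, so that $(\mathbf X,\mathbf Y)$ is distributed as $(X_\pi,Y_\pi)$ and is independent of the data and $\xi$. One of finitely many actions $a$ is to be taken, at an integrable cost $h_a(\mathbf X,\mathbf Y)$. The Bayes risk is $L^*=\mathbb E\min_a\bar h_a(\mathbf X)$. Let $a_n$ be the first action minimizing $T_nh_a$, and let $L_n=\mathbb Eh_{a_n}(\mathbf X,\mathbf Y)$. The usual plug-in argument [Stone (1977), Stute (1994)] gives the following.

THEOREM 3.1. *Under* (i)–(v), $L_n\to L^*$.

PROOF. Conditioning on the data, $\xi$ and $\mathbf X$ gives $L_n=\mathbb E\bar h_{a_n}(\mathbf X)$. By the choice of $a_n$,

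$$
0\le L_n-L^*\le2\sum_a\mathbb E|T_nh_a-\bar h_a(\mathbf X)|.
$$

The right side tends to zero by Theorem 1.1 with $r=1$. □

For a finitely valued $h$, the costs $h_a=1_{\{h(\mathbf y)\ne a\}}$ give the discrimination problem of Stute [(1994), Section 3].
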